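# Width Does Not Make Early Directional Convergence Optimal in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the direction along which gradient flow leaves the origin when a deep ReLU network is trained from a small random initialization. The quality of such a direction is measured by the *neural correlation function* (NCF). Sufficiently wide two-layer networks find a near-maximizer of the NCF, and wide deep networks have been conjectured to find a maximizer. It is shown here that this fails at every depth $L\ge3$. There is an open set of datasets, with at most $2n$ examples and labels $\pm1$, on which the selected direction attains only a fraction $O(\ln^2 n/\sqrt n)$ of the maximum. This holds for every width $m$, with probability at least $1-Ce^{-cm}$, where the constants depend only on the depth. Thus the basin of the optimal direction becomes exponentially small as the network gets wider.

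## 1 Introduction

A homogeneous neural network trained from a small initialization stays near the origin for a long time, and its weights settle on a direction before they become large. This *early directional convergence* was identified by Maennel et al. (2018) for two-layer ReLU networks. Kumar & Haupt (2024; 2025a) described it through the NCF, which is the correlation between the labels and the outputs of the network. They proved that deep homogeneous networks with locally Lipschitz gradients approach, in direction, a Karush-Kuhn-Tucker (KKT) point of the NCF on the unit sphere, unless the weights shrink towards zero. They also constructed rank-one KKT points for feed-forward networks, including deep ReLU networks, and raised the question of how the dynamics chooses among KKT points.

A natural improvement would replace "KKT point" by "approximate global maximizer" for wide networks. For two-layer ReLU networks this is possible on every dataset: some neuron starts near the best direction and outgrows the others (Proposition 2). Bantzis et al. (2026) conjectured that wide deep ReLU networks also find the maximizer, which they call the optimal escape direction. They supported the conjecture with experiments at depth three, and allowed that the required width could be exponentially large.

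We show that no width suffices. Our results can be summarized as follows.

- In Theorem 1 we consider a majority class of $n$ nearly orthogonal inputs and a tightly clustered minority class of size $k\le cn/\ln^2n$. The maximum of the NCF is at least of order $k$. At every depth $L\ge3$, with probability exponentially close to one in the width, gradient flow leaves the origin along directions whose NCF is $O(\sqrt n)$. This disproves the conjecture for gradient flow, even if a constant-factor loss is allowed.

- The theorem covers the gradient flow of the NCF as well as that of the square or logistic loss. It holds for all solutions of these non-smooth flows. The width is finite and need not be related to $n$.

## 2 Related Works

For two-layer ReLU networks, the neurons evolve independently near the origin (Maennel et al., 2018; Kumar & Haupt, 2024). The idea that a well-spread initialization contains a nearly optimal neuron also underlies the global convergence theory of Chizat & Bach (2018). Boursier & Flammarion (2024) showed that early alignment can lead arbitrarily wide two-layer networks to a spurious stationary point of the training loss. Their result concerns the end of training, whereas the failure proved here occurs in the first escape and cannot occur at depth two.

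The closest works on deep networks are Kumar & Haupt (2025a) and Bantzis et al. (2026). The latter proved a low-rank bias for the maximizers of the NCF, and left it as their first conjecture that wide networks reach these maximizers. For smooth homogeneous networks and under a second-order condition, Kumar & Haupt (2025b) showed that the selected KKT point determines the trajectory up to the first saddle. Chen & Luo (2024) studied initial condensation in three-layer networks, and Rawal & DeWeese (2026) studied escape times. That depth makes the competition between features sensitive to their initial sizes is familiar from diagonal and matrix factorization models (Gissin et al., 2020; Li et al., 2021). To our knowledge, no earlier result shows that wide, randomly initialized ReLU networks select a suboptimal direction.

Our proof borrows several known ideas. Random ReLU features of orthogonal inputs are positively correlated (Cho & Saul, 2009). Means and variances can be propagated through a network by a Gaussian approximation (Wang & Manning, 2013). Gradient flow conserves the imbalance of each neuron (Du et al., 2018). Euler's identity gives growth estimates for homogeneous objectives (Lyu & Li, 2020; Kumar & Haupt, 2025a). Those estimates deteriorate with the width, and our main technical work is to obtain one that is uniform in both $m$ and $n$.

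## 3 Problem Formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\odot$ is the entrywise product. The letters $c,C$ denote positive constants that depend only on $L$ and may change between occurrences.

**Problem setup:** Let $\sigma(t)=\max(t,0)$. A network of depth $L$ and width $m$ has weights $w=(W_1,\dots,W_L)$, where $W_1\in\mathbb R^{m\times d}$, $W_L=a^\top\in\mathbb R^{1\times m}$, and the other matrices are $m\times m$. It computes
$$\phi_0=x,\qquad h_l=W_l\phi_{l-1},\qquad \phi_l=\sigma(h_l),\qquad \mathcal H(x;w)=h_L .$$
For training data $\{x_i,y_i\}$, the training loss, the NCF and its constrained maximum are
$$\mathcal L(w)=\sum_i\ell(\mathcal H(x_i;w),y_i),\qquad \mathcal N(w)=\sum_iy_i\mathcal H(x_i;w),\qquad \mathcal N^*=\max_{\|w\|=1}\mathcal N(w).$$
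Here $\ell(\hat y,y)$ is either $\frac12(\hat y-y)^2$ or $\ln(1+e^{-\hat yy})$.

A *gate* at layer $l$ is a vector $\gamma_l\in[0,1]^m$ that equals $1$ where $h_l>0$ and $0$ where $h_l<0$. Given gates, back-propagation sets
$$p_L=1,\qquad p_l=\gamma_l\odot W_{l+1}^\top p_{l+1},$$
and returns the vector $(p_l\phi_{l-1}^\top)_{l=1}^L$. Let $\mathcal G(x;w)$ be the convex hull of all such vectors. It contains the Clarke subdifferential of $\mathcal H(x;\cdot)$ at $w$.

Let $w_0=(W_1^0,\dots,W_L^0)$ have independent $N(0,1/m)$ entries, so that its direction is uniform on the sphere. We consider the training flow and the NCF flow,
$$\dot w\in-\sum_i\ell'(\mathcal H(x_i;w),y_i)\,\mathcal G(x_i;w),\qquad w(0)=\delta w_0, \tag{1}$$
$$\dot u\in\sum_iy_i\,\mathcal G(x_i;u),\qquad u(0)=w_0. \tag{2}$$
Solutions are absolutely continuous and maximal, so each is either defined for all time or unbounded (Filippov, 1988). They include the Clarke gradient flows in Kumar & Haupt (2025a, Appendix D).

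**Assumption 1.** There are $n+k$ examples, where $1\le k\le n$, and orthonormal vectors $e_0,e_1,\dots,e_n\in\mathbb R^d$. For $i\le n$ (the majority), $y_i=1$ and $\bar x_i=e_i$. For $i>n$ (the minority), $y_i=-1$ and $\bar x_i=e_0$. The inputs satisfy $\|x_i-\bar x_i\|<n^{-6}$.

This is an open condition on the inputs. It holds with probability tending to one as $d\to\infty$ if the majority is drawn uniformly from the unit sphere and the minority lies in a sufficiently small cap.

Consider the unit-norm network with one active neuron per layer, first-layer row $e_0^\top/\sqrt L$, middle weights $1/\sqrt L$ and output weight $-1/\sqrt L$. It shows that
$$\mathcal N^*\ge L^{-L/2}k-1. \tag{3}$$
When $x_i=\bar x_i$, this network is one of the rank-one KKT points of Kumar & Haupt (2025a, Theorem 3). Another one has a positive output weight, a first-layer row parallel to $e_1+\dots+e_n$, and value $L^{-L/2}\sqrt n$.

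## 4 Suboptimal Early Directions

### 4.1 Main Result

The following theorem shows that deep networks do essentially no better than the second of these KKT points.

**Theorem 1.** *For every $L\ge3$ there are constants $c,C,r_0>0$ with the following property. Suppose Assumption 1 holds with $n\ge C$ and $k\le cn/\ln^2n$, and let $m$ be any width. Define*
$$\mathcal K=\Big\{w:\ \|w\|=1,\quad \mathcal N(w)\le L^{-L/2}\sqrt n+1,\quad \|W_1e_0\|+\|\min(a,0)\|\le C/n\Big\}.$$
*Then, with probability at least $1-Ce^{-cm}$ over $w_0$, both statements below hold.*

1. *Every solution $u$ of (2) diverges in finite time. Every limit point $u_*$ of $u(t)/\|u(t)\|$ at that time lies in $\mathcal K$ and satisfies $\mathcal N(u_*)\ge c\sqrt n$.*

2. *For every $\delta\in(0,r_0/n]$ and every solution $w$ of (1), the length $\mathrm{Len}(t)=\int_0^t\|\dot w\|$ reaches $r_0$ in finite time. Whenever $n\delta\le \mathrm{Len}(t)\le r_0$,*
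$$w(t)/\|w(t)\|\in\mathcal K\qquad\text{and}\qquad \mathcal L(\mathbf 0)-\mathcal L(w(t))\ge c\sqrt n\,\mathrm{Len}(t)^L .$$

Take $k=\lfloor cn/\ln^2n\rfloor$. By (3), every point of $\mathcal K$ has
$$\mathcal N/\mathcal N^*=O\big(\ln^2n/\sqrt n\big).$$
The dataset is fixed before the width is chosen, so the probability of doing better tends to zero exponentially as $m\to\infty$.

The second statement follows the training flow until the loss has dropped by an amount independent of $\delta$ and $m$. The last condition in $\mathcal K$ explains the loss of correlation. The first layer barely responds to the minority, and the output layer is almost non-negative.

#### 4.1.1 Proof Sketch of Theorem 1

We first give the intuition; the full proof is in Appendix B.

A first layer of unit Frobenius norm has total response at most $\sqrt n$ on $n$ orthonormal inputs. This is why the majority has a small NCF. The random first layer, however, has Frobenius norm about $\sqrt n$ on these inputs, and the ReLU gives their features a common component of constant size. The upper layers therefore receive a signal of strength $n$ from the majority, against $k$ from the minority. They follow the stronger signal, and for $L\ge3$ the resulting growth blows up in finite time, before the minority can catch up.

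To make this precise, let $\lambda$ be one plus the length of the trajectory of (2). The central estimate is that, after a short initial stage,
$$\mathcal N(u)\ge c\,n\,\lambda^{L-1}\big(1+\lambda/\sqrt n\big).$$

Euler's identity bounds the gradient in layer $l$ from below by $\mathcal N/\|W_l\|_F$. This is too weak, since $\|W_l^0\|_F\approx\sqrt m$ in the middle layers. Using the fact that the gradient has rank at most $2n$ replaces $\sqrt m$ by $\sqrt n$, which loses exactly the factor we want to prove.

Instead, Lemma 5 constructs a *rank-one* perturbation of $W_l$ that has nearly the same effect on the majority as rescaling $W_l$. Its error is negligible once the layers above $l$ are known to grow. Lemma 6 therefore obtains the central estimate by induction from the output layer downwards.

Finally, the minority is the only force that can decrease an output weight. A neuron whose output weight is negative now must thus have had a small output weight at all earlier times, and its incoming weights cannot have moved far. Lemma 7 uses this to show that the minority never gains a significant share of the weights.

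### 4.2 Comparison with Two-Layer Networks

The condition $L\ge3$ cannot be dropped. The next statement is a simple consequence of the independence of the neurons, and we include it only for comparison.

**Proposition 2.** *Let $L=2$. For every dataset and every $\epsilon>0$ there is $\pi>0$, independent of $m$, such that with probability at least $1-(1-\pi)^m$ every solution of (2) satisfies*
$$\lim_{t\to\infty}\mathcal N(u(t)/\|u(t)\|)\ge\mathcal N^*-\epsilon.$$

## 5 Conclusion and Future Directions

We showed that overparameterization does not turn early directional convergence into approximate maximization of the NCF for ReLU networks of any depth greater than two. On our datasets the larger class wins, although the smaller class offers a far higher correlation.

Our bounds apply to all limit points of the direction, and we do not prove that the limit point is unique. We also do not know whether the gap $\sqrt n/\ln^2n$ is close to the worst possible. Finally, the proof relies on spectral-norm estimates that are not uniform in the width for $\max(t,0)^p$ with $p\ge2$, so the corresponding question for these activations remains open.

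## A Key lemmata

### A.1 Back-propagation

The following facts are standard; see Bolte & Pauwels (2021) for a general chain rule.

**Lemma 3.** *Every $g\in\mathcal G(x;w)$ has blocks $g_l=p_l\phi_{l-1}^\top$, where*
$$\|p_l\|\le\prod_{l'>l}\|W_{l'}\|,\qquad \langle g_l,W_l\rangle=p_l^\top h_l=\mathcal H(x;w),$$
*and $p_{L-1}=\gamma\odot a$ for some gate $\gamma$. If $w(t)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}\mathcal H(x;w)=\langle g,\dot w\rangle$ for all $g\in\mathcal G(x;w)$.*

*Proof.* All claims are preserved by convex combinations, so we may fix the gates. The algebraic claims follow from $\gamma_l\odot h_l=\phi_l$. An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence, for almost every $t$, $\dot\phi_l=\gamma_l\odot\dot h_l$ for every gate. The chain rule follows by induction on the layers. ∎

### A.2 Gaussian estimates

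We use the following standard bounds, of which the first three can be found in Vershynin (2018).

- **(G1)** A 1-Lipschitz function of independent $N(0,1/m)$ variables deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/2}$.
- **(G2)** Consider a matrix with at most $m$ rows and at most $m$ columns, whose entries are independent, centered, and of sub-Gaussian norm $O(m^{-1/2})$. For $t\ge C$, its norm exceeds $t$ with probability at most $2e^{-cmt^2}$. For $N(0,1/m)$ entries, its expected norm is at most $2$.
- **(G3)** An average of $N$ independent variables of sub-exponential norm $O(1)$ exceeds its mean by $t\in(0,1]$ with probability at most $2e^{-cNt^2}$.
- **(G4)** For $\zeta\sim N(0,1/m)$, let $\psi(t)=\mathbb E[t+\zeta\mid t+\zeta>0]$. Then $0<\psi'<1$ (Sampford, 1953). Since $\psi(0)\le m^{-1/2}$, it follows that $0\le\psi-\sigma\le m^{-1/2}$.

**Lemma 4.** *Suppose Assumption 1 holds with $n\ge4$, and let $P$ be the orthogonal projection onto the span of the inputs. For each $\epsilon>0$, with probability at least $1-Ce^{-c_\epsilon m}$, where $c_\epsilon>0$ depends only on $\epsilon$ and $L$:*

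*(i) $\|W_l^0\|\le3$ for $l\ge2$, and*
$$\|W_1^0e_0\|\le2,\quad \sum_{i\le n}\|W_1^0e_i\|^2\le2n,\quad \|W_1^0P\|_F\le2\sqrt n,\quad \max_i\|W_1^0(x_i-\bar x_i)\|\le2n^{-11/2};$$

*(ii) $\big\|\frac1n\sum_{i\le n}\phi_{L-1}(x_i;w_0)\big\|\ge c_1:=4^{-L}/2$;*

*(iii) $|\mathcal N(w_0)|\le\epsilon n$.*

*Proof.* The spectral bounds follow from (G1) and (G2). By Jensen's inequality, an average of possibly dependent $\chi_m^2/m$ variables obeys the same Chernoff bound as a single one. It is therefore at most $2$, except with probability $e^{-cm}$. This gives the rest of (i), where the maximum is bounded through the sum of squares.

Fix $i\le n$ and condition on the layers below $l$. By (G1),
$$\|\phi_l(x_i)\|\ge\mathbf 1^\top\phi_l(x_i)/\sqrt m\ge\|\phi_{l-1}(x_i)\|/4,$$
except with probability $2e^{-cm}$. Thus $\mathbf 1^\top\phi_{L-1}(x_i)/\sqrt m\ge4^{-L}$, except with probability $Ce^{-cm}$. By Markov's inequality, this holds for at least half of the majority with the required probability. Since the features are non-negative, (ii) follows.

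For (iii), condition on $W_1^0,\dots,W_{L-1}^0$ satisfying (i). Then $\mathcal N(w_0)/n$ is a centered Gaussian with variance at most $C/m$. ∎

From now on, write $\Delta_l=W_l-W_l^0$ and $\rho=1+\|w-w_0\|$. Part (i) implies that, for every $w$,
$$\|W_l\|\le3\rho\quad(l\ge2),\qquad \|W_1(x_i-\bar x_i)\|\le n^{-5}\rho. \tag{4}$$

## B Proofs omitted from Section 4

### B.1 A rank-one substitute for Euler's identity

**Lemma 5.** *For every $R\ge1$ there is $K_R$, depending only on $R$ and $L$, such that the following holds for $n\ge K_R$ outside an event of probability $K_Re^{-m}$. Suppose Lemma 4(i) holds. Then for every $w$ with $\rho\le R$ and every $2\le l\le L$, there is a matrix $\Xi_l$ such that*
$$\|\Xi_l\|_F\le\|\Delta_l\|_F+C\rho^{3/4}, \tag{5}$$
$$\frac1n\sum_{i\le n}\big|\langle g_{i,l},\Xi_l\rangle-\mathcal H(x_i;w)\big|\le C\rho^{L-l-1/4}\qquad\text{for all } g_i\in\mathcal G(x_i;w). \tag{6}$$
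*The constant $C$ does not depend on $R$.*

*Proof.* For $l=L$ take $\Xi_L=W_L$. In the rest of the proof $l\le L-1$, and $K$ denotes constants depending only on $R$ and $L$. By convexity, we may assume that each $g_i$ comes from one choice of gates.

**Step 1: Definition of $\Xi_l$.** For $b\in\mathbb R^m$, $s\ge0$ and $z\sim N(0,I/m)$, define
$$\mu(b,s)=\mathbb E\,\sigma(b+sz),\qquad \varsigma(b,s)^2=\mathbb E\|\sigma(b+sz)-\mu(b,s)\|^2 .$$
Both $\mu$ and $\varsigma$ are 1-Lipschitz in each argument, and $\varsigma(b,s)\le s$. Starting from $b_1=0$ and $s_1=1$, set
$$\mu_l=\mu(b_l,s_l),\qquad s_{l+1}=\varsigma(b_l,s_l),\qquad b_{l+1}=W_{l+1}\mu_l .$$
Then $0<s_l\le1$, $\mu_l\neq0$ and $\|b_l\|\le K$.

Let $X_j$ be the $j$th coordinate of $\sigma(b_l+s_lz)-\mu_l$. We have $\mathbb E|X_j|\le2\mu_{l,j}$ and $\mathbb E|X_j|^3\le Cm^{-3/2}$. By the Cauchy-Schwarz and Hölder inequalities,
$$s_{l+1}^2=\sum_j\mathbb EX_j^2\le Cm^{-3/4}\sum_j\mu_{l,j}^{1/2}\le C\|\mu_l\|^{1/2}. \tag{7}$$
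For $l\ge2$, with $\psi$ from (G4) applied entrywise, define
$$\Xi_l=\frac{\beta_l\,\mu_{l-1}^\top}{\|\mu_{l-1}\|^2},\qquad \beta_l=\begin{cases}b_l,& s_l<\rho^{-1/4},\\ s_l\,\psi(b_l/s_l),& s_l\ge\rho^{-1/4}.\end{cases}$$
In the first case $\|\Xi_l\|_F\le\|W_l\|$. In the second case $\|\beta_l\|\le\|b_l\|+s_l$, so (7) gives $\|\Xi_l\|_F\le\|W_l\|+Cs_l^{-3}$. This proves (5). Note that $\Xi_l$ does not depend on the examples or on the gates.

**Step 2: A good event for a group of examples.** Fix $\theta\in(0,1/4]$ and an integer $n_0\ge(R/\theta)^2$, both chosen below. Let $I$ be a set of $n_0$ majority indices. For a matrix $M$ with $n_0$ columns, put $[\![M]\!]=\|M\|_F/\sqrt{n_0}$.

Let $\mathcal V$ be a $\theta$-net of a ball of radius $K$ in $\mathbb R^m$, large enough to contain all possible $b_l$, and also $b_l/s_l$ whenever $s_l\ge R^{-1/4}$. Let $\mathcal S$ be a $\theta$-net of $[0,1]$. We may take $|\mathcal V||\mathcal S|\le(K/\theta)^{2m}$.

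We construct finite families $\mathcal Z_l$ of random $m\times n_0$ matrices. Each member has independent $N(0,1/m)$ entries and is a function of $W_1^0,\dots,W_l^0$. The family $\mathcal Z_1$ consists of the single matrix $[W_1^0e_i]_{i\in I}$. For $(v,s,Z)\in\mathcal V\times\mathcal S\times\mathcal Z_l$, let
$$Y=\sigma(v\mathbf 1^\top+sZ)-\mu(v,s)\mathbf 1^\top,$$
and let $Q$, with orthonormal columns, be a measurably chosen polar factor of $Y$. For $l\le L-2$, the family $\mathcal Z_{l+1}$ consists of the matrices $W_{l+1}^0Q$. They have the required law because $W_{l+1}^0$ is independent of $Q$. We assume here that $m\ge Cn_0^3$; smaller widths are covered by enlarging $K_R$.

For each such triple also define, entrywise,
$$U=v\mathbf 1^\top+Z,\qquad M=|Z|+m^{-1/2},$$
$$T^0=\mathbb 1\{U>0\}\odot(\psi(v)\mathbf 1^\top-U),\qquad D=M\odot\mathbb 1\{|U|\le\sqrt\theta M\}.$$
Call $I$ *good* if, for all $l\le L-1$ and all triples,
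$$[\![Z]\!]\le2,\qquad [\![Y-\varsigma(v,s)Q]\!]\le\theta,\qquad \|T^0\|\le\theta\sqrt{n_0},\qquad [\![D]\!]\le C\theta^{1/4}. \tag{8}$$
We claim that, for one triple and large $n_0$, each inequality fails with probability at most $2e^{-c_\theta mn_0}$, where $c_\theta>0$ depends only on $\theta$.

- The first inequality follows from (G1).

- The entries of $Y$ are independent and centered, with fourth moments at most $C/m^2$. Hence $\mathbb E\|Y^\top Y-\varsigma^2I\|_F^2\le Cn_0^2/m$. Comparing singular values gives
$$\|Y-\varsigma Q\|_F^2\le\sqrt{n_0}\,\|Y^\top Y-\varsigma^2I\|_F,$$
so $\mathbb E\|Y-\varsigma Q\|_F\le1$. The quantity $\|Y-\varsigma Q\|_F$ is the distance from $Y$ to the set $\{\varsigma Q':Q'^\top Q'=I\}$, and is thus 1-Lipschitz in $Z$. Now apply (G1).

- The entries of $T^0$ are independent, and they are centered by the definition of $\psi$. By (G4),
$$|\psi(v)\mathbf 1^\top-\sigma(U)|\le M\quad\text{entrywise}. \tag{9}$$
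Hence $|T^0|\le M$, and (G2) applies.

- For fixed $v'\in\mathbb R$, consider the set $\{\zeta:|v'+\zeta|\le\sqrt\theta(1+|\zeta|)\}$. On this set, $1+|\zeta|$ and $1+|v'|$ agree within a factor $2$. Its length is therefore at most $4\sqrt\theta(1+|v'|)$. On it, $(1+|\zeta|)^2$ times the standard normal density is at most $C/(1+|v'|)$. Hence $\mathbb E[mD_{ji}^2]\le C\sqrt\theta$, and (G3) applies with $t=\sqrt\theta$.

The number of triples is at most $(K/\theta)^{2Lm}$, regardless of $n_0$. We can therefore choose $n_0$, depending only on $\theta,R,L$, so that $I$ is good with probability at least $1-8e^{-m}$.

**Step 3: The features of a good group.** Let $I$ be good and let $\rho\le R$. Write $H_l$ and $\Phi_l$ for the matrices with columns $h_l(x_i)$ and $\phi_l(x_i)$, $i\in I$. We show by induction that, for each $l\le L-1$, there are $Z\in\mathcal Z_l$ and a matrix $Q$ with orthonormal columns such that
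$$[\![H_l-b_l\mathbf 1^\top-s_lZ]\!]\le K\theta,\qquad [\![\Phi_l-\mu_l\mathbf 1^\top-s_{l+1}Q]\!]\le K\theta. \tag{10}$$

For $l=1$, the first bound follows from (4) and $\|\Delta_1\|_F\le R\le\theta\sqrt{n_0}$. Given the first bound at layer $l$, choose net points $v,s$ within $\theta$ of $b_l,s_l$. The second bound then follows from (8) and the Lipschitz continuity of $\sigma,\mu,\varsigma$. Multiplying it by $W_{l+1}$ and using $\|\Delta_{l+1}Q\|_F\le R$ gives the first bound at layer $l+1$, with $Z=W_{l+1}^0Q$.

Since $\Xi_l\mu_{l-1}=\beta_l$ and $\|\Xi_lQ\|_F\le K$, the second bound at layer $l-1$ also gives
$$[\![\Xi_l\Phi_{l-1}-\beta_l\mathbf 1^\top]\!]\le K\theta. \tag{11}$$

**Step 4: The error on a good group.** For each example,
$$\langle g_{i,l},\Xi_l\rangle-\mathcal H(x_i;w)=p_{l+1}^\top W_{l+1}\big[\gamma_l\odot(\Xi_l\phi_{l-1}-h_l)\big],$$
where $\|p_{l+1}\|\le C\rho^{L-l-1}$. Let $\Gamma$ be the matrix whose columns are the gates at layer $l$, and put $T=\Gamma\odot(\beta_l\mathbf 1^\top-H_l)$. By (11),
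$$\frac1{n_0}\sum_{i\in I}\big|\langle g_{i,l},\Xi_l\rangle-\mathcal H(x_i;w)\big|\le C\rho^{L-l-1}[\![W_{l+1}T]\!]+K\theta. \tag{12}$$

*Case 1: $s_l<\rho^{-1/4}$.* By (8) and (10), $[\![T]\!]\le2\rho^{-1/4}+K\theta$. Hence $[\![W_{l+1}T]\!]\le6\rho^{3/4}+K\theta$.

*Case 2: $s_l\ge\rho^{-1/4}$.* Choose $v\in\mathcal V$ within $\theta$ of $b_l/s_l$, and form $U,M,T^0,D$ from $v$ and the matrix $Z$ in (10). Then $H_l=s_l(U+E)$ with $[\![E]\!]\le K\theta$, and
$$T/s_l-T^0=\Gamma\odot\big((\psi(b_l/s_l)-\psi(v))\mathbf 1^\top-E\big)+(\Gamma-\mathbb 1\{U>0\})\odot(\psi(v)\mathbf 1^\top-U).$$
The first term has $[\![\cdot]\!]$-norm at most $K\theta$. An entry of the second term vanishes unless $|U|\le|E|$ at that entry, and in that case (9) bounds it by $M+|E|$. Moreover, entrywise,
$$M\odot\mathbb 1\{|U|\le|E|\}\le|E|/\sqrt\theta+D .$$
Therefore $[\![T-s_lT^0]\!]\le K\theta^{1/4}$. Since $[\![T^0]\!]\le[\![M]\!]\le3$, we obtain
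$$[\![W_{l+1}T]\!]\le\|W_{l+1}^0\|\,[\![T^0]\!]+\frac{\|\Delta_{l+1}\|_F\|T^0\|}{\sqrt{n_0}}+K\theta^{1/4}\le9+K\theta^{1/4}.$$

In both cases, the left side of (12) is at most $C\rho^{L-l-1/4}+K\theta^{1/4}$.

**Step 5: Averaging over groups.** Let $I$ range over the $n$ cyclic intervals of length $n_0$ in $\{1,\dots,n\}$. The left side of (6) is the average of the left sides of (12). By Markov's inequality, all but a fraction $\theta$ of these intervals are good, except with probability $8e^{-m}/\theta$.

Each summand in (6) is at most $K\|W_1x_i\|$, and $\frac1n\sum_{i\le n}\|W_1x_i\|^2\le K$. By Cauchy-Schwarz, the intervals that are not good contribute at most $K\sqrt\theta$. Choosing $\theta$ so that $K\theta^{1/4}\le1$ completes the proof. ∎

### B.2 Growth of the correlation

We treat (1) and (2) together. For $y=\pm1$, both losses have the form
$$\ell(\hat y,y)=\ell(0,y)-\tau f(y\hat y),$$
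where $\tau\in\{1,\frac12\}$, $f(0)=0$, $f'(0)=1$ and $|f''|\le1$. If $w$ solves (1), then $u(t)=\delta^{-1}w\big(t/(\tau n\delta^{L-2})\big)$ satisfies $u(0)=w_0$ and
$$\dot u=\frac1n\sum_ir_ig_i,\qquad g_i\in\mathcal G(x_i;u),\qquad r_i=y_if'(\delta^Ly_i\mathcal H_i), \tag{13}$$
where $\mathcal H_i=\mathcal H(x_i;u)$. For $\delta=0$, this is (2) slowed down by the factor $n$. In what follows, $0\le\delta\le r_0/n$, and $W_l$ and $a$ denote the blocks of $u$.

Define
$$V=\|\dot u\|,\qquad \lambda=1+\int_0^tV,\qquad \omega=1+\frac{\lambda}{\sqrt n},\qquad \Psi=\lambda^{L-1}\omega,\qquad \kappa=\frac kn,$$
$$F=\frac1n\sum_i\delta^{-L}f(\delta^Ly_i\mathcal H_i),\qquad \tilde F=\frac1n\sum_ir_i\mathcal H_i,$$
with $F=\mathcal N(u)/n$ when $\delta=0$. We have $\rho\le\lambda$, and Lemma 3 gives, almost everywhere,
$$\dot F=V^2=V\dot\lambda,\qquad \langle\dot W_l,W_l\rangle=\tilde F\quad\text{for every }l. \tag{14}$$

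Let $S=\|W_1e_0\|$ and $A=\|\min(a,0)\|$. We call $[0,t_1]$ *admissible* if, throughout this interval,
$$\delta\lambda\le2r_0,\qquad S\le3+\lambda/n,\qquad A\le6+\lambda/n. \tag{15}$$
On an admissible interval, Lemma 4(i) and (4) give
$$\max_{i>n}\|W_1x_i\|\le3+2\lambda/n,\qquad \frac1n\sum_i\|W_1x_i\|\le C\omega. \tag{16}$$
Also $|\mathcal H_i|\le C\lambda^{L-1}(\sqrt n+\lambda)$ and $\delta(\sqrt n+\lambda)\le3r_0$. For small $r_0$ it follows that $\delta^L|\mathcal H_i|\le C(\delta\lambda)^2\le\frac12$. Consequently,
$$\tfrac12\le y_ir_i\le\tfrac32,\qquad |F-\tilde F|+|F-\mathcal N(u)/n|\le C(\delta\lambda)^2\Psi. \tag{17}$$

**Lemma 6.** *There are constants $R$ and $r_0$, depending only on $L$, such that the following holds for $n\ge C$ and $\kappa\le1/\ln^2n$. With probability at least $1-Ce^{-cm}$, Lemma 4(i) holds and, for every $\delta\in[0,r_0/n]$, every solution of (13) satisfies on every admissible interval*
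$$V\ge c\lambda^{L-2}\omega\quad\text{a.e.},\qquad\text{and}\qquad \min\{F,\mathcal N(u)/n\}\ge c\Psi\quad\text{when }\lambda\ge R. \tag{18}$$

*Proof.* We work on the events of Lemmas 4 and 5. The constant $R\ge2$ is chosen in the third stage, and until then $c$ and $C$ do not depend on it. In each stage $V$ is bounded below, so we may use $\lambda$ as the time variable. Then (14) reads $dF/d\lambda=V$.

**Stage 1: $\lambda\le1+c_2$.** For $\lambda\le2$,
$$\|\phi_{L-1}(x_i;u)-\phi_{L-1}(x_i;w_0)\|\le C(\lambda-1)(1+\|W_1^0x_i\|).$$
Since $\dot a=\frac1n\sum_ir_i\phi_{L-1}(x_i;u)$, Lemma 4(ii) yields
$$V\ge\|\dot a\|\ge c_1-C(\lambda-1+\kappa+\delta^2).$$
There is thus a constant $c_2\in(0,1)$ such that, for large $n$, $V\ge c_1/2$ while $\lambda\le1+c_2$. Take $\epsilon=c_1c_2/8$ in Lemma 4. Then $F\ge c_1c_2/4$ at $\lambda=1+c_2$, and also afterwards, because $F$ is non-decreasing.

**Stage 2: $1+c_2\le\lambda\le R$.** Here $|F-\tilde F|\le K\delta^2$, where $K$ depends only on $R$ and $L$. For large $n$ we therefore have $V\ge\tilde F/\|a\|\ge c/R$.

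Pair (13) with the matrix $\Xi_l$ of Lemma 5. The minority contributes at most $K\kappa$, so for $2\le l\le L$ and $n$ large in terms of $R$,
$$\langle\dot W_l,\Xi_l\rangle\ge F-C\lambda^{L-l-1/4}-K(\kappa+\delta^2)\ge F-C\lambda^{L-l-1/4}.$$
Sum this over the top $q$ layers, where $1\le q\le L-1$. By (5) and Cauchy-Schwarz,
$$V\,(\lambda+C\lambda^{3/4})\ge q\,(F-C\lambda^{q-5/4}). \tag{19}$$

Suppose that $F\ge c\lambda^{q-1}$ throughout this stage, as Stage 1 shows for $q=1$. Then (19) gives
$$\frac{d\ln F}{d\lambda}\ge\frac q\lambda-C\lambda^{-5/4}.$$
The last term is integrable on $[1,\infty)$, so $F\ge c'\lambda^q$ with $c'>0$ independent of $R$. By induction on $q$,
$$F\ge c_*\lambda^{L-1}\qquad\text{for }1+c_2\le\lambda\le R, \tag{20}$$
where $c_*$ depends only on $L$.

**Stage 3: $\lambda\ge R$.** By Lemma 3 and (16), $|\langle\dot W_l,W_l^0\rangle|\le C\Psi/\lambda$ for $l\ge2$. Also $\dot W_1=\dot W_1P$. Pair $\dot u$ with the two directions
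$$(0,\Delta_2,\dots,\Delta_L)\qquad\text{and}\qquad(\Delta_1+W_1^0P,\Delta_2,\dots,\Delta_L),$$
whose norms are at most $\lambda$ and $\lambda+2\sqrt n$, respectively. Using (14) and (17), we get
$$V\ge G(\lambda)F-C\Psi\,(\lambda^{-2}+\delta^2\lambda),\qquad G(\lambda)=\max\Big\{\frac{L-1}\lambda,\frac L{\lambda+2\sqrt n}\Big\}. \tag{21}$$

Let $\hat\Psi(\lambda)=\exp\int_1^\lambda G$. It equals $\lambda^{L-1}$ up to $\lambda=2(L-1)\sqrt n$, and is proportional to $(\lambda+2\sqrt n)^L$ afterwards. Hence $c\Psi\le\hat\Psi\le C\Psi$. By (21),
$$\frac{d}{d\lambda}\frac F{\hat\Psi}\ge-C(\lambda^{-2}+\delta^2\lambda).$$
For $n\ge R^2$, integrating from $R$ and using (20) gives
$$F/\hat\Psi\ge c_*-C(R^{-1}+r_0^2).$$
Now fix $R$ large and $r_0$ small, depending only on $L$. Then $F\ge c_*\hat\Psi/2$, and (21) and (17) give $V\ge c\Psi/\lambda$ and $\mathcal N(u)/n\ge c\Psi$. Since $R$ is now a constant, the bounds on $V$ from the first two stages also have the form (18). ∎

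### B.3 The minority stays small

**Lemma 7.** *Suppose that $n\ge C$ and $\kappa\le c/\ln^2n$. On the event of Lemma 6, the last two inequalities in (15) are strict on every admissible interval.*

*Proof.* At time $t$, define
$$J=\{j:a_j<0\},\qquad B=\|W_{L-1}[J,:]\|,\qquad \Pi=\max_{i>n}\|\phi_{L-2}(x_i)\|,$$
$$\Lambda=\int_0^t\frac1n\sum_i|r_i|\,\|\phi_{L-2}(x_i)\| .$$
By (16) and (18),
$$dt\le\frac{C\,d\lambda}{\lambda^{L-2}\omega},\qquad \Pi\le C\lambda^{L-3}(1+\lambda/n),\qquad d\Lambda\le\frac{C\,d\lambda}\lambda. \tag{22}$$

The majority contributes only non-negative terms to $\dot a$. Therefore
$$\dot A\le2\kappa B\Pi. \tag{23}$$
Next, writing $g_{i,1}=p_{i,1}x_i^\top$, we have
$$\frac{d}{dt}S^2=\frac2n\sum_ir_i\,(x_i^\top e_0)\,p_{i,1}^\top W_1e_0 .$$
For $i\le n$, we have $|x_i^\top e_0|\le n^{-6}$ and $|p_{i,1}^\top W_1e_0|\le C\lambda^L$. For $i>n$, the factor $r_i(x_i^\top e_0)$ lies in $[-2,0]$, and by (4) the factor $p_{i,1}^\top W_1e_0$ differs from $\mathcal H_i$ by at most $Cn^{-5}\lambda^L$. Since $-\mathcal H_i\le AB\Pi$ for $i>n$,
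$$\frac{d}{dt}S^2\le4\kappa AB\Pi+Cn^{-5}\lambda^L. \tag{24}$$

**Case 1: $\lambda\le n^2$.** By (22), $\int_0^t(1+\Lambda)\Pi\le C\ln^2n$. We choose the constant in the bound on $\kappa$ so that
$$\kappa\int_0^t(1+\Lambda)\Pi\le\frac1{100}. \tag{25}$$
Fix $t$ and let $J=J(t)$. For $j\in J$, the total decrease of $a_j$ caused by the minority is
$$\xi_j=\int_0^t\frac1n\sum_{i>n}|r_i|\,\phi_{L-1,j}(x_i).$$
For every $t'\le t$,
$$a_j(0)-\xi_j\le a_j(t')\le a_j(t)+\xi_j\le\xi_j .$$
Hence $|a_j(t')|\le\bar a_j:=|a_j(0)|+\xi_j$. By Lemma 3, row $j$ of $W_{L-1}$ has moved by at most $\bar a_j\Lambda(t')$ at time $t'$. With $\bar a=(\bar a_j)_{j\in J}$, this gives
$$\|W_{L-1}(t')[J,:]\|\le3+\|\bar a\|\Lambda(t').$$
Inserting this bound into the definition of $\xi_j$ yields
$$\|\bar a\|\le3+2\kappa\int_0^t\big(3+\|\bar a\|\Lambda\big)\Pi .$$
By (25), $\|\bar a\|\le5$. Therefore $A\le5$ and $B\le5(1+\Lambda)$ at every time with $\lambda\le n^2$.

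Finally, (22) gives $\int_0^t\lambda^L\le C\sqrt n\,\lambda^2\le Cn^{9/2}$. Integrating (24), we obtain
$$S^2\le4+1+Cn^{-1/2}\le8.$$

**Case 2: $\lambda\ge n^2$.** Now (15) and (22) give
$$A\le2\lambda/n,\qquad \Pi\le C\lambda^{L-2}/n,\qquad dt\le C\sqrt n\,\lambda^{1-L}d\lambda .$$
By Lemma 3, $\|W_{L-1}[j,:]\|^2-a_j^2$ is constant in time for each $j$. Summing over $j\in J$ and expanding $W_{L-1}=W_{L-1}^0+\Delta_{L-1}$ gives
$$\|\Delta_{L-1}[J,:]\|_F^2\le A^2+2\|W_{L-1}^0\|\,\|\Delta_{L-1}\|_* .$$
Each example contributes a rank-one matrix to $\dot W_{L-1}$, so
$$\|\Delta_{L-1}\|_*\le\int\|a\|\,d\Lambda\le C\lambda.$$
It follows that $B\le3+A+C\sqrt\lambda\le C\lambda/n$. Substituting into (23) and (24),
$$\frac{dA}{d\lambda}\le Cn^{-3/2},\qquad \frac{d(S^2)}{d\lambda}\le Cn^{-5/2}\lambda .$$
Together with Case 1, this gives $A\le5+Cn^{-3/2}\lambda$ and $S\le\sqrt8+Cn^{-5/4}\lambda$. For large $n$, both bounds are strictly smaller than those in (15). ∎

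### B.4 Proof of Theorem 1

We work on the event of Lemma 6 and consider any solution of (13). The inequalities (15) are strict at $t=0$. By Lemma 7 and continuity, they hold as long as $\delta\lambda\le2r_0$, which is always the case when $\delta=0$.

During this period, (18) gives $\dot\lambda\ge c\lambda^{L-1}/\sqrt n$. The solution is maximal and $L-1\ge2$. Hence $\lambda\to\infty$ in finite time if $\delta=0$, and $\delta\lambda$ reaches $2r_0$ in finite time if $\delta>0$.

Consider a time in this period at which $\lambda\ge n$. Then $S\le4\lambda/n$ and $A\le7\lambda/n$. We have
$$\mathcal N(u)\le\prod_{l\ge2}\|W_l\|_F\sum_i\|W_1x_i\|\le\prod_{l\ge2}\|W_l\|_F\,\Big((\sqrt n+2n^{-5})\|W_1\|_F+kS\Big).$$
By the inequality of arithmetic and geometric means, and by (18),
$$c\sqrt n\,\lambda^L\le\mathcal N(u)\le L^{-L/2}(\sqrt n+2n^{-5})\|u\|^L+4\kappa\lambda\|u\|^{L-1}. \tag{26}$$
Comparing the two ends of (26) shows that $\lambda\le C\|u\|$. Dividing (26) by $\|u\|^L$ then gives, for large $n$,
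$$\mathcal N(u/\|u\|)\le L^{-L/2}\sqrt n+2n^{-5}+C\kappa\le L^{-L/2}\sqrt n+1 .$$
Also $S+A\le C\|u\|/n$. Thus $u/\|u\|\in\mathcal K$.

For $\delta=0$, the bound $\lambda\le C\|u\|$ shows that $u$ diverges, and all limit points of its direction lie in the closed set $\mathcal K$. Since $\|u\|\le\|w_0\|+\lambda$, the first inequality in (26) gives $\mathcal N(u_*)\ge c\sqrt n$ for each of them. This proves the first statement.

For $\delta>0$, we have $\delta\lambda=\delta+\mathrm{Len}$ at corresponding times. Hence $\mathrm{Len}$ reaches $r_0$, and the condition $n\delta\le\mathrm{Len}\le r_0$ implies $\lambda\ge n$ and $\delta\lambda\le2r_0$. At these times $w/\|w\|=u/\|u\|\in\mathcal K$, and by (18),
$$\mathcal L(\mathbf 0)-\mathcal L(w)=\tau n\delta^LF\ge c\sqrt n\,(\delta\lambda)^L\ge c\sqrt n\,\mathrm{Len}^L .$$
This proves the second statement. ∎

### B.5 Proof of Proposition 2

Let $u_j\in\mathbb R^{d+1}$ collect the incoming and outgoing weights of neuron $j$. Then $\mathcal N(u)=\sum_j\mathcal N_1(u_j)$, where $\mathcal N_1$ is the NCF of a single neuron. Since $\mathcal N_1$ is 2-homogeneous, $\mathcal N^*$ is its maximum on the unit sphere. The speed of $u_j$ is at most a constant multiple of $\|u_j\|$, so solutions exist for all time and a non-zero $u_j$ never vanishes.

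By Lemma 3, $\frac d{dt}\mathcal N_1(u_j)=\|\dot u_j\|^2$ and $u_j^\top\dot u_j=2\mathcal N_1(u_j)$. By Cauchy-Schwarz, $\nu_j=\mathcal N_1(u_j)/\|u_j\|^2$ is non-decreasing, and $\frac d{dt}\ln\|u_j\|=2\nu_j$. The same holds for $\nu=\mathcal N(u)/\|u\|^2$ and $\|u\|$. Since $\|u\|\ge\|u_j\|$,
$$\lim_{t\to\infty}\nu(t)=\lim_{t\to\infty}\frac{\ln\|u(t)\|}{2t}\ge\max_j\nu_j(0).$$
The directions of the vectors $u_j(0)$ are independent and uniform. Let $\pi>0$ be the uniform measure of the set of unit vectors on which $\mathcal N_1\ge\mathcal N^*-\epsilon$. Then $\max_j\nu_j(0)\ge\mathcal N^*-\epsilon$ with probability $1-(1-\pi)^m$. ∎
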